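# WHEN HIDDEN VARIABLES PASS FOR CAUSES: DARMOIS–SKITOVICH THEOREMS FOR LOCATION-SCALE RESIDUALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Location-scale causal discovery reports $X\to Y$ when some residual $(Y-f(X))/g(X)$ is independent of $X$. Hidden variables can produce such a residual without the edge, and existing theory rules this out by assuming residual faithfulness. We determine when it happens, without faithfulness or genericity conditions and for merely measurable $f$ and $g$. In linear systems with log-concave noise and any number of hidden variables, it happens in exactly five families: Gaussian, log-gamma, opposite exponential, gamma, and a truncated pair. Within the log-concave class, this joins the characterizations of Darmois–Skitovich and Lukacs in one theorem. In arbitrary nonlinear systems whose observed variables have Gaussian noise with scale bounded below, a non-cause can pass only with a linear location and a constant scale. Behind this lies an obstruction with no additive counterpart. If the characteristic function of the noise decays faster than every exponential, hidden variables cannot imitate a fit that moves location and scale separately, although they may imitate a nonlinear additive one. Exponential decay is not enough.

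## 1 INTRODUCTION

Functional causal discovery began with the theorem of Darmois (1953) and Skitovich (1953), which says exactly when a linear residual can be independent of its regressor for the wrong reason. It underlies LiNGAM (Shimizu et al., 2006), whose use of non-Gaussianity extends to hidden variables (Wang and Drton, 2023). Additive noise models (Hoyer et al., 2009; Zhang and Hyvärinen, 2009; Peters et al., 2014) and location-scale noise models (Khemakhem et al., 2021; Immer et al., 2023) have identifiability theorems under causal sufficiency. With hidden variables, the counterpart of Darmois–Skitovich has instead been postulated, under the name *residual faithfulness* (Maeda and Shimizu, 2021; Ashman et al., 2023; Pham et al., 2026; Anonymous, 2026). Schultheiss and Bühlmann (2024) likewise take residual independence as a proxy for a correct causal specification outside pathological cases. Results that avoid such assumptions restrict the hidden part. Janzing et al. (2009) study one confounder in a small-noise limit and ask for a complete theorem. Schennach and Hu (2013) treat one scalar hidden variable with additive noise in both children. Li et al. (2024) assume jointly Gaussian errors and a growth condition, and Zou et al. (2026) exploit heteroscedasticity under further structural assumptions. For the location-scale model LSNM-UV, Anonymous (2026) gives a linear Gaussian hidden pair that is absorbed as a directed edge, and leaves open whether non-Gaussianity or nonlinearity prevents this.

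We answer both questions for the test that decides an edge. (i) *Non-Gaussianity.* For linear systems with log-concave noise we list all absorbed pairs (Theorem 1). For symmetric noise with full support, the location-scale test agrees with the linear test on every regression set (Theorem 2). (ii) *Nonlinearity.* With Gaussian noise and scales bounded below, any pairwise fit other than a linear homoscedastic one certifies ancestry, whatever the hidden mechanisms (Theorem 3, Corollary 4). (iii) *The role of the scale.* For a much larger class of noises, a fit that moves location and scale separately still certifies ancestry, while a nonlinear additive fit need not. (iv) *Sharpness.* Non-Gaussianity and nonlinearity together give no protection: with Laplace or exponential noise, pure confounding reproduces an infinite-dimensional family of heteroscedastic edges exactly (Proposition 1).

## 2 PRELIMINARIES

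**Independent fits.** Let $X$ be a random vector and $Y$ a random variable.

**Definition 2.1** (Independent fit)**.** An *independent fit* of $Y$ on $X$ is a pair of measurable functions $f$ and $g>0$ such that $\eta=(Y-f(X))/g(X)$ is non-degenerate and independent of $X$.

A fit depends only on the law of $(X,Y)$ and is unique up to an affine change of $\eta$. For two variables, its existence is the edge query of the LSNM-UV search with unrestricted regression classes. Identities between fitted functions are understood almost surely.

**Definition 2.2** (One-channel and flat fits)**.** For scalar $X$, a fit is *one-channel* if $g$ is constant or $f$ is an affine function of $g$. Equivalently,
$$Y=f(X)+\zeta\qquad\text{or}\qquad Y=y_0+g(X)\zeta,\qquad \zeta\perp\!\!\!\perp X .$$
It is *flat* if $Y=bX+\zeta$ or $Y=y_0+e^{bX}\zeta$ with $\zeta\perp\!\!\!\perp X$. A fit on several regressors is one-channel, or flat, *in* $x_j$ if it is so for almost every value of the others.

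**The linear theorem.** We use the Darmois–Skitovich theorem in the following form. If the $\epsilon_k$ are independent and the finite sums $\sum a_k\epsilon_k$ and $\sum b_k\epsilon_k$ are independent, then every $\epsilon_k$ with $a_kb_k\ne0$ is Gaussian.

## 3 THE CAUSAL MODEL

On a DAG whose vertices may be observed or hidden, let
$$v_i=F_i(\mathrm{PA}_i)+G_i(\mathrm{PA}_i)\,\epsilon_i, \tag{1}$$
with independent noises and measurable $F_i$ and $G_i>0$. We write $x_i$ for the observed variables. LSNM-UV is the subclass in which hidden parents act inside the scale of the observed parents. We do not need that common-frame restriction, nor bow-freeness.

**Linear systems.** If every $F_i$ is linear and every $G_i$ constant, any two variables $X,Y$ are linear forms in the noises. Grouping the noises by the ratio of their two coefficients gives
$$X=\sum_{k=1}^m\xi_k,\qquad Y=\xi_0+\sum_{k=1}^m b_k\xi_k, \tag{2}$$
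with independent *sources* $\xi_0,\dots,\xi_m$ and distinct slopes $b_k$. If the noises have log-concave densities, so do the sources, except that $\xi_0$ may be constant. The case $m=1$ is the law of an unconfounded linear edge. A common cause, or a path from $Y$ to $X$, gives $m\ge2$ unless path coefficients cancel.

**Nonlinear systems.** Here we use only that the noise of a non-cause does not reach the supposed effect.

**Definition 3.1** (Private noise)**.** $X$ has the *private noise* $\epsilon$ relative to $Y$ if $X=W+S\epsilon$, where $\epsilon\perp\!\!\!\perp(W,S,Y)$ and $S\ge\sigma$ for a constant $\sigma>0$.

In (1), if $x_j$ is not an ancestor of $x_i$ and $G_j\ge\sigma$, then $\epsilon_j$ is a private noise of $x_j$ relative to $x_i$.

**Definition 3.2** (Entire noise)**.** A noise is *entire* if it has a positive density and its characteristic function is $O(e^{-c|s|})$ for every $c$.

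Examples are the Gaussian law, any law convolved with a Gaussian, and the symmetric stable laws of index above one.

## 4 LINEAR SYSTEMS

**Theorem 1** (Location-scale Darmois–Skitovich theorem)**.** *In (2), let $m\ge2$. Let the sources have log-concave densities, allowing $\xi_0$ to be constant. Then $Y$ has an independent fit on $X$ if and only if one of the following holds, after translating and renumbering $\xi_1,\dots,\xi_m$ and possibly changing all their signs.*

*(a) Gaussian. Every $\xi_k$ with $k\ge1$ and $b_k\neq \operatorname{Cov}(X,Y)/\operatorname{Var}X$ is Gaussian.*

*(b) Log-gamma pair. $m=2$, $\xi_1=c\log\gamma_1$ and $\xi_2=-c\log\gamma_2$, where $c>0$ and $\gamma_1,\gamma_2$ are gamma variables of rate one.*

*(c) Opposite exponentials. $m=2$, and $-\xi_1$ and $\xi_2$ are exponential, with any rates.*

*(d) Gamma. $\xi_0$ is constant, and $\xi_1,\dots,\xi_m$ are gamma with a common rate.*

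*(e) Truncated pair. $\xi_0$ is constant, $m=2$, and the two densities are proportional to $u^{\alpha-1}e^{-\lambda u}$ on $(0,T_1)$ and to $e^{-\lambda u}$ on $(0,T_2)$. Here $T_1<\infty$, and either $T_2=\infty$ or $\alpha=1$.*

*The fitted scale is constant in cases (a)–(c).*

Most of the examples are known. Case (a) is that of Darmois and Skitovich, and (d) is that of Lukacs (1955). Case (c) is the independence property studied by Ferguson (1964) and Crawford (1966). Case (b) appears among the exceptions for additive models (Zhang and Hyvärinen, 2009; Peters et al., 2014; Schennach and Hu, 2013). The uniform instance of (e) was noted by Schultheiss and Bühlmann (2023). What is new is that the list is complete, for any number of sources and with $f$ and $g$ unspecified.

The proof (Appendix A.4) tilts the law exponentially and sends the tilt to infinity. Each source contributes its own pole to the expansion of the tilted variance of $X$. Outside the Gaussian and gamma cases, an independent fit leaves room for only two poles.

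If $Y$ is not an ancestor of $X$, then $\xi_0$ contains the noise of $Y$, so only (a)–(c) are possible. In these systems, fitting a scale therefore absorbs no common cause that an additive fit would have exposed.

**Example for Theorem 1.** Let $u,\epsilon_1,\epsilon_2$ be standard exponential, with $u$ hidden and $x_2=u+\epsilon_2$. If $x_1=u+\epsilon_1$, no independent fit exists in either direction. If $x_1=u-\epsilon_1$, then
$$x_2-\max(x_1,0)=\min(u,\epsilon_1)+\epsilon_2$$
is independent of $x_1$, and the hidden pair is absorbed as $x_1\to x_2$. With uniform, Laplace or logistic noises, this motif is exposed for all nonzero coefficients.

For symmetric noise the non-Gaussian exceptions disappear on every regression set.

**Theorem 2** (Several regressors)**.** *In a linear system whose noises have symmetric, positive, log-concave densities, every independent fit of $x_i$ on a set $x_{\mathcal R}$ of other variables has constant scale and affine location. If no noise is Gaussian, such a fit exists exactly when some $x_i-\beta^\top x_{\mathcal R}$ shares no noise with $x_{\mathcal R}$.*

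The proof is in Appendix A.3.

## 5 NONLINEAR SYSTEMS

**Theorem 3** (Rigidity of independent fits)**.** *Let $X$ have a private noise $\epsilon$ relative to $Y$, and let $Y$ have an independent fit on $X$.*

*(a) If $\epsilon$ is entire, the fit is one-channel.*

*(b) If $\epsilon$ is Gaussian, the fit is flat.*

No moment, tail or smoothness condition is placed on $W$, $Y$ or the fit. Both flat forms occur in LSNM-UV. With standard normal $u,\epsilon_1,\epsilon_2$ and $X=u+\epsilon_1$, take $Y=u+\epsilon_2$ or $Y=e^{u}\epsilon_2$. In each case the fit exists because $u-X/2\perp\!\!\!\perp X$.

The proof (Appendix A.5) opposes two estimates. A fit that is not one-channel forces the characteristic function of $\eta$ to decay exponentially. A private entire noise prevents the rate of decay of the conditional characteristic function from depending on $x$, although a varying scale would make it do so. The argument is modelled on the absence of entire vectors in the infinite-dimensional irreducible unitary representations of the affine group (Goodman, 1969), but uses no representation theory.

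**Corollary 4** (Soundness without faithfulness)**.** *In (1), let every observed variable have an entire noise and a scale bounded below by a positive constant. Suppose $x_i$ has an independent fit on $x_{\mathcal R}$.*

*(a) If the fit is one-channel in none of its regressors, every regressor is an ancestor of $x_i$.*

*(b) If the observed noises are Gaussian, the same conclusion holds when the fit is flat in none of its regressors.*

*(c) If the observed noises are Gaussian and $\mathcal R=\{j\}$, then $x_j$ is an ancestor of $x_i$ unless the location is affine and the scale constant.*

The conditions on the fit concern observable functions, and the hidden mechanisms are arbitrary. The same theorem handles a noisily measured cause, extending the idea of Reiersøl (1950) that identification fails only through Gaussian factors.

**Corollary 5** (Measurement error)**.** *Let $Y=f(X^*)+g(X^*)\eta$ and $X=X^*+\sigma Z$. Here $X^*,\eta,Z$ are independent, $\eta$ is non-degenerate, $Z$ is standard normal, and $\sigma\ge0$ is unknown. Among models whose fit $(f,g)$ is not flat, the law of $(X,Y)$ determines $\sigma$ and the law of $(X^*,Y)$.*

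Both hypotheses of Theorem 3 matter. Recall that the hyperbolic secant law has characteristic function $1/\cosh s$, which decays at a fixed exponential rate.

**Proposition 1** (Exact imitations)**.**

*(a) Let $X$ and $\eta$ be independent, with densities proportional to $(1+x^2)^{-n}$, $n\ge1$. Let $f$ and $\log g$ extend to bounded holomorphic functions on a strip around $\mathbb R$. Then $(X,f(X)+g(X)\eta)$ has the law of a purely confounded pair*
$$\big(u_1+w\epsilon_1,\ h(u_1,u_2)+w\epsilon_2\big),$$
*with $w>0$ and independent $u_1,u_2,\epsilon_1,\epsilon_2$. The noises $\epsilon_1,\epsilon_2$ can be taken hyperbolic secant, Laplace or exponential.*

*(b) There is a pair with $Y=\sin X+\eta$ and $\eta\perp\!\!\!\perp X$ in which $X$ has a private entire noise relative to $Y$.*

Part (a) covers all finite sums of sigmoids and Gaussian bumps. Proofs are in Appendices A.6 and A.7.

## 6 DISCUSSION AND LIMITATIONS

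Non-Gaussianity protects linear log-concave systems up to an explicit list, and a nonlinear or heteroscedastic fit protects systems with Gaussian noise. The two protections do not combine, by Proposition 1.

Our results concern independence of a residual from its regressors. They do not establish residual faithfulness for two freely fitted residuals, which LSNM-UV also assumes. Theorem 1 needs log-concavity, and we do not know the full list without it. Corollary 4 certifies ancestry, not adjacency or the absence of additional confounding. All statements are at the population level and give no lower bound on the dependence that a finite-sample test must detect.

## A TECHNICAL APPENDICES

### A.1 STANDARD FACTS

**Continuous versions.** Write $p$ for the density of $X$ and $\nu_x$ for the law of $Y$ given $X=x$. Suppose $X$ lives on an open set $I$ where $p>0$, and $\nu_x$ is non-degenerate and weakly continuous on $I$. For an independent fit, $\nu_x$ is the law of $f(x)+g(x)\eta$ on a dense set of $x$. By convergence of types (Feller, 1971, VIII.2), $f$ and $g$ have continuous versions for which this holds at every $x\in I$. We always use these versions. If $(X,Y)$ has a log-concave density, Scheffé's lemma gives the required continuity on the interior of the support of $X$.

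**Log-concavity.** Log-concavity is preserved by linear images, convolution and integrating out variables (Prékopa, 1973). A nonnegative log-concave variable satisfies $EU^2\le2(EU)^2$ (Karlin et al., 1961). If log-concave functions on $\mathbb R$ converge pointwise to a positive integrable function, concavity eventually bounds them all by some $Ce^{-c|z|}$. Their integrals and moments then converge.

**Tilts.** Let $p_k$ be the density of $\xi_k$, and $\psi_k(\tau)=\log Ee^{\tau\xi_k}$. The *tilt* of $\xi_k$ by $\tau$ has density proportional to $e^{\tau u}p_k(u)$ and variance $\psi_k''(\tau)$. Reweighting (2) by $e^{sX+tY}$ keeps the sources independent and tilts $\xi_k$ by $s+b_kt$.

### A.2 TWO LEMMAS ON TILTED VARIANCES

**Lemma 6.** *If $\psi_k(\tau)<\infty$ for all large $\tau$, then $\liminf_{\tau\to\infty}\tau^2\psi_k''(\tau)>0$. The same holds at $-\infty$.*

*Proof.* Fix $u_0<u_1$ inside the support. To the right of $u_0$, the tilted log-density has slope at most $\tau+C$. For large $\tau$ its mode $u^*$ is at least $u_1$. On $(u^*-1/\tau,u^*)$ the density is therefore at least $e^{-2}$ times its supremum, so that supremum is at most $e^2\tau$. A density bounded by $M$ has variance at least $1/(12M^2)$. □

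For an open interval $J$ containing no $b_k$, put
$$\mathcal C_J=\{(s,\theta):\theta>0,\ s/\theta\in J\},\qquad \ell_k=s-b_k\theta .$$
Each $|\ell_k|$ maps $\mathcal C_J$ onto $(0,\infty)$. The next lemma is an asymptotic form of the differencing argument behind the Darmois–Skitovich theorem. Its limits are taken as $R\to\infty$, in the sense of distributions.

**Lemma 7.** *Let $m\ge2$, let $v_1,\dots,v_m$ be continuous on $(0,\infty)$ with $v_k(R\,\cdot)\to0$, and let $v=\sum_kv_k(|\ell_k|)$ on $\mathcal C_J$.*

*(i) If $R^nv(R\,\cdot)$ converges for some $n\in\{1,2\}$, there are constants $c_k$ with $R^nv_k(Rr)\to c_kr^{-n}$.*

*(ii) If $v=0$, then every $v_k=0$.*

For nonnegative $v_k$, the hypothesis $v_k(R\,\cdot)\to0$ follows from the convergence in (i).

*Proof.* The operator $\prod_{j\ne k}(\partial_\theta+b_j\partial_s)$ kills every summand but the $k$th. On that summand it acts as a nonzero multiple of the $(m-1)$st derivative. In (ii), $v_k$ is therefore a polynomial, and it vanishes because $v_k(R\,\cdot)\to0$.

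In (i), it follows that the $(m-1)$st derivative of $w_R(r)=R^nv_k(Rr)$ converges. For a test function $\chi$ put $A(R)=\int v_k(Rr)\chi(r)\,dr$. Then
$$R^{n+m-1}A^{(m-1)}(R)=\langle w_R^{(m-1)},\,r^{m-1}\chi\rangle$$
converges. Integrating $m-1$ times from infinity writes $A$ as a polynomial plus $(c+o(1))R^{-n}$. The polynomial is zero because $A\to0$. Hence $\langle w_R,\chi\rangle=R^nA(R)$ converges. The limit of $w_R$ is a distribution on $(0,\infty)$ homogeneous of degree $-n$, so it equals $c_kr^{-n}$. □

We apply the lemmas with $\xi_k$ tilted by $\tau_k+\ell_k$, for fixed offsets $\tau_k$. The tilted variance of $X$ is then
$$v(s,\theta)=\sum_kv_k(|\ell_k|),\qquad v_k(r)=\psi_k''(\tau_k\pm r),$$
where the sign is that of $\ell_k$. If $R^2v(R\,\cdot)$ converges, its limit is $\sum_k e_k\ell_k^{-2}$ by Lemma 7, and every $e_k>0$ by Lemma 6. Comparing poles gives, for $\beta_-<\beta_+$,
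$$R^2v(R\,\cdot)\to(s-\beta_-\theta)^{-2}+(s-\beta_+\theta)^{-2}\quad\Longrightarrow\quad \{b_1,\dots,b_m\}=\{\beta_-,\beta_+\}. \tag{3}$$

### A.3 REGRESSORS WITH FULL SUPPORT

**Lemma 8.** *Let $X=\sum a_k\epsilon_k\in\mathbb R^d$ and $Y=\sum b_k\epsilon_k$, where the $\epsilon_k$ are independent with log-concave densities. Suppose $p>0$ on $\mathbb R^d$ and $Y$ has an independent fit on $X$. Let $Y'$ be $Y$ without the terms having $a_k=0$.*

*(i) The scale $g$ is constant, and $\eta'=Y'-f(X)$ is independent of $X$.*

*(ii) Suppose $f$ is not affine. Then the interval on which $Ee^{t\eta'}<\infty$ has a finite endpoint. At each finite endpoint $t$, the function $\Phi_t=\log p+tf$ satisfies $\Phi_t(x+re)=\Phi_t(x)+cr$ for some vector $e\ne0$, some constant $c$, and all $x,r$.*

*Proof.* (i) Since $\eta$ is non-degenerate, $(X,Y)$ has a log-concave density $P$, and $\eta$ has a log-concave density $q$. Let $l(L)$ be the length of $\{q\ge e^{-L}\}$. For large $L$ it is positive, nondecreasing and concave, so $l(L+c)/l(L)\to1$ for each $c$. The section of the convex set $\{P\ge e^{-L}\}$ above $x$ has length
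$$g(x)\,l\big(L+\log(p(x)/g(x))\big).$$
This length is concave in $x$ where the sections are nonempty. Dividing by $l(L)$ and letting $L\to\infty$ shows that $g$ is concave. A positive concave function on $\mathbb R^d$ is constant.

The variable $Y-Y'$ is independent of $(X,Y')$, and its characteristic function is analytic, with isolated zeros. Dividing by it shows that the conditional law of $\eta'$ does not depend on $X$.

(ii) If $Y'$ were linear in $X$, then $\eta'$ would be constant and $f$ affine. So $(X,Y')$ has a log-concave density $P'$, and
$$\int e^{ty}P'(x,y)\,dy=e^{\Phi_t(x)}\,Ee^{t\eta'} .$$
Thus $\Phi_t$ is concave whenever $Ee^{t\eta'}<\infty$, and also at finite endpoints by passing to the limit. If this held for all real $t$, then $f$ would be both concave and convex. Hence there is a finite endpoint $t$.

Put $Z(s,t)=\int e^{s\cdot x+\Phi_t(x)}dx$, so that
$$\prod_{k:\,a_k\ne0}Ee^{(a_k\cdot s+b_kt)\epsilon_k}=Z(s,t)\,Ee^{t\eta'}. \tag{4}$$
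Suppose $Z(s,t)<\infty$ for an open set of $s$. By Hölder's inequality, (4) is finite at $(\delta s,\delta t)$ for $0\le\delta<1$. So each $a_k\cdot s+b_kt$ lies in the closure of the domain of the $k$th factor. As $s$ varies these values form an open set, so they lie in the interior of that domain. Then (4) remains finite slightly beyond the endpoint $t$, a contradiction.

Now $Z(\cdot,t)$ is finite on the interior of the domain of the convex conjugate of $-\Phi_t$. That domain therefore has empty interior and lies in a hyperplane $\{s\cdot e=-c\}$. Conjugating back gives the claim. □

*Proof of Theorem 2.* Centre the noises. Every variable has its own noise, so $x_{\mathcal R}$ has a positive density and Lemma 8 applies. By symmetry $p$ is even, and $f$, being the conditional mean up to a constant, is odd up to a constant. Hence
$$\Phi_t(x)+\Phi_t(-x)=2\log p(x)+\text{const}.$$
If $f$ were not affine, Lemma 8(ii) would make $p$ constant along a direction, which is impossible for a density. The last assertion follows by applying the Darmois–Skitovich theorem to the linear residual and each regressor. □

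### A.4 PROOF OF THEOREM 1

**Sufficiency.** In (a), let $b=\operatorname{Cov}(X,Y)/\operatorname{Var}X$. The sources shared by $X$ and $Y-bX$ are Gaussian and the two forms are uncorrelated, so they are independent. In (d), the Dirichlet vector $(\xi_k/X)_k$ is independent of $X$.

When $m=2$ we have $Y=b_2X+(b_1-b_2)\xi_1+\xi_0$, so it suffices to examine $\xi_1$. In (b),
$$\xi_1=c\log(\gamma_1+\gamma_2)-c\log(1+e^{-X/c}),\qquad \gamma_1+\gamma_2\perp\!\!\!\perp X .$$
In (c), $\xi_1=\min(X,0)-\min(-\xi_1,\xi_2)$, and the last minimum is independent of $X$ by lack of memory. In (e), the conditional law of $\xi_1$ is uniform on an interval if $\alpha=1$. If $T_2=\infty$, its density is proportional to $u^{\alpha-1}$ on $(0,\min(X,T_1))$. Both are location-scale families.

**Necessity when $X$ has support $\mathbb R$.** By Lemma 8(i) we may take $g=1$ and $\xi_0=0$. If $f$ is affine with slope $b$, then $Y-bX\perp\!\!\!\perp X$, and the Darmois–Skitovich theorem gives (a). Suppose $f$ is not affine.

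*Step 1: normalization.* By Lemma 8(ii), $\Phi_t$ is affine at each finite endpoint. There cannot be two, since $\log p$ would then be affine. Rescale $Y$, with a sign change if necessary, so that the endpoints are $-\infty$ and $1$. Subtracting a multiple of $X$ from $Y$ and shifting $\eta$, we obtain
$$f=V:=-\log p .$$
Number the slopes increasingly. Under the weight $e^{sX+(1-\theta)Y}$ with $\theta>0$, the source $\xi_k$ is tilted by $b_k+\ell_k$, and $X$ has density proportional to $e^{sx-\theta V(x)}$. The weight is integrable exactly when
$$u:=s/\theta\in J_0:=\big(V'(-\infty),V'(+\infty)\big).$$
Fix a component $J$ of $J_0\setminus\{b_1,\dots,b_m\}$, and put
$$L_R(s,\theta)=\log\int e^{R(sx-\theta V(x))}dx,\qquad\text{so that}\qquad \partial_s^2L_R=R^2v(R\,\cdot).$$
Let $V^*$ be the convex conjugate of $V$. The convex functions $L_R/R$ converge pointwise, hence locally uniformly, to $\theta V^*(u)$. Differentiating twice and applying Lemma 7 with $n=1$ gives
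$$V^{*\prime\prime}(u)=w(u):=\sum_k\frac{c_k}{|u-b_k|}\quad(u\in J),\qquad c_k\ge0 . \tag{5}$$

*Step 2: there are two sources.* Suppose first that all $c_k=0$. Then $V^*$ is affine on $J$, with some slope $x_0$. So $V$ has a corner at $x_0$, with one-sided slopes $\beta_\pm$ and $J\subseteq(\beta_-,\beta_+)$.

Under the tilt $(Rs,R\theta)$, the log-concave density of $R(X-x_0)$, divided by its value at $0$, converges to $e^{(s-\beta_-\theta)z}$ for $z<0$ and to $e^{(s-\beta_+\theta)z}$ for $z>0$. The variances converge too. The convergence is locally uniform, since the same argument applies along any convergent sequence of parameters. By (3), $m=2$ and $(\beta_-,\beta_+)=(b_1,b_2)$.

Suppose next that some $c_k>0$. Then $V$ is smooth near the maximizer $V^{*\prime}(u)$, with second derivative $1/w(u)$ there. Laplace's method gives, locally uniformly,
$$L_R=R\theta V^*(u)+\tfrac12\log\frac{2\pi w(u)}{R\theta}+o(1).$$
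Differentiate twice in $s$, in the sense of distributions, and apply Lemma 7 with $n=2$ to the functions $v_k(r)-c_k/r$. This gives
$$\tfrac12(\log w)''(u)=\sum_k\frac{e_k}{(u-b_k)^2}, \tag{6}$$
where $e_k>0$ whenever $c_k=0$, by Lemma 6.

Regard $w$ as a rational function. Its poles are simple and lie at the $b_k$ with $c_k>0$. Counting complex zeros with multiplicity,
$$(\log w)''=\sum_{\text{poles }b}(u-b)^{-2}-\sum_{\text{zeros }z}(u-z)^{-2}.$$
Comparison with (6) shows that every $c_k$ is positive and that $w$ has no zeros. Two consecutive poles on the same side of $J$ would have residues of equal sign, and hence a zero between them. So $m=2$ and $J\subseteq(b_1,b_2)$. The numerator $c_1(b_2-u)+c_2(u-b_1)$ has no zero, so $c_1=c_2=:c$.

*Step 3: their laws.* Every component $J$ lies in $(b_1,b_2)$, so $J_0\subseteq(b_1,b_2)$. On $\mathcal C_J$, $\ell_1$ takes all positive values and $\ell_2$ all negative values. Both source tilts therefore exist whenever $u\in(b_1,b_2)$, and $J_0=(b_1,b_2)$. Since $p$ is integrable, $b_1<0<b_2$.

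In the corner case, $V$ consists of two half-lines with slopes $b_1$ and $b_2$. Hence $v=\ell_1^{-2}+\ell_2^{-2}$ exactly. Lemma 7(ii) gives $\psi_k''(\tau)=(\tau-b_k)^{-2}$ near $0$, which is (c).

In the other case, integrating (5) gives
$$V(x)=b_1x+c(b_2-b_1)\log\big(1+e^{(x-x_0)/c}\big)+\text{const}.$$
The integral defining $L_1$ is then a beta integral, and
$$v=c^2(\log\Gamma)''(c|\ell_1|)+c^2(\log\Gamma)''(c|\ell_2|).$$
Lemma 7(ii) identifies $\psi_1''$ and $\psi_2''$. This gives (b), with shapes $-cb_1$ and $cb_2$.

**Necessity when the support of $X$ is not $\mathbb R$.** After a sign change and translations, each $\xi_k$ with $k\ge1$ has support $[0,T_k]$, where $T_k\le\infty$.

*Step 4: $\xi_0$ is constant.* Suppose it is not. Given $X=x$, the variable $Y'=Y-\xi_0$ is non-degenerate and bounded by $x\max_k|b_k|$. So $\nu_x$ tends to the law of $\xi_0$ as $x\downarrow0$. By convergence of types we may take $\eta$ to have that law. Comparing variances gives $g(x)>1$, with $g(x)\to1$ as $x\downarrow0$.

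The quantile functions of $\xi_0$ and $f(x)+g(x)\xi_0$ differ by a bounded amount. Since $g(x)>1$, this forces $\xi_0$ to be bounded. Its moment generating function $M_0$ is then entire of exponential type and is not an exponential, so it has a zero $z_0\ne0$. The identity
$$M_0(z)\,E[e^{zY'}\mid X=x]=e^{zf(x)}M_0(g(x)z)$$
makes every $g(x)z_0$ a zero. These zeros accumulate at $z_0$, a contradiction.

We may now normalize $\xi_0=0$ and $0=b_1<\dots<b_m=1$. Replacing $Y$ by $X-Y$ if necessary, assume $T_1\le T_m$. The conditional supports are bounded, so take $\eta$ with support $[0,1]$. Then $f$ and $f+g$ are the piecewise linear lower and upper boundaries of the support of $(X,Y)$. In particular, $f=0$ and $g(x)=x$ on $(0,T_1)$. Put $\Lambda(t)=Ee^{-t\eta}$.

*Step 5: gamma form on $(0,T_1)$.* The weight $e^{-\theta Y}$ leaves $\xi_1$ unchanged. Let $U_\theta$ be the tilted sum of the other sources, and $N(\theta)=Ee^{-\theta Y}$. Computing the tilted density of $X$ in two ways gives
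$$E\,p_1(x-U_\theta)=p(x)\Lambda(\theta x)/N(\theta),\qquad 0<x<T_1. \tag{7}$$
As $\theta\to\infty$, $U_\theta\to0$ in probability, so $\Lambda(\theta x)/N(\theta)\to p_1(x)/p(x)$. Hence the monotone functions $\Lambda$ and $N$ are regularly varying with a common index $-A$ (Feller, 1971, VIII.8), and
$$p_1(x)=Cx^{-A}p(x). \tag{8}$$

Let $\mu(\theta)=EU_\theta$. By convexity and regular variation,
$$b_2\mu(\theta)\le-(\log N)'(\theta)\le\frac2\theta\log\frac{N(\theta/2)}{N(\theta)}=O(1/\theta).$$
Also $EU_\theta^2\le2\mu(\theta)^2$, so Lemma 6 gives $\mu(\theta)\ge c/\theta$. Thus $\rho(\theta)=\theta\mu(\theta)$ eventually stays between two positive constants.

Put $h=p_1'/p_1$ and $L(t)=\log(t^A\Lambda(t))$. At each point of differentiability, the left side of (7) equals $p_1(x)-\mu(\theta)p_1'(x)+o(1/\theta)$, because $p_1$ is bounded and $EU_\theta^2=O(\theta^{-2})$. With (8), this yields
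$$\theta\,[L(\theta x')-L(\theta x)]=\rho(\theta)\,[h(x)-h(x')]+o(1).$$
Fix $0<\delta<1$ and replace $(\theta,x,x')$ by $(\theta/\delta,\delta x,\delta x')$. For $x,x'$ outside a countable set,
$$\rho(\theta)\,[h(x)-h(x')]=\delta\rho(\theta/\delta)\,[h(\delta x)-h(\delta x')]+o(1).$$
Sum over $\theta=\delta^{-j}$ for $1\le j\le n$. The two sums of values of $\rho$ are of order $n$ and differ by $O(1)$. Hence
$$h(x)-h(x')=\delta\,[h(\delta x)-h(\delta x')].$$
So the distribution $h'$ is homogeneous of degree $-2$, and $h(x)=(\alpha_1-1)/x-\lambda$. On $(0,T_1)$ we conclude that
$$p_1\propto x^{\alpha_1-1}e^{-\lambda x},\qquad p\propto x^{\beta-1}e^{-\lambda x},\qquad p_m\propto x^{\alpha_m-1}e^{-\lambda x}. \tag{9}$$
The second formula follows from (8), and the third from (8) applied to $X-Y$.

*Step 6: the case $T_1=\infty$.* Now $X$ is gamma and $Y=X\eta$. For $s<0<\theta$,
$$Ee^{(\lambda+s)X-\theta Y}=\lambda^\beta\,E(\theta\eta-s)^{-\beta}.$$
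So $v=\sum_k\psi_k''(\lambda+\ell_k)$ is homogeneous of degree $-2$ on $\mathcal C_{(-\infty,0)}$. Lemma 7(i) gives $v=\sum_k e_k\ell_k^{-2}$, and Lemma 7(ii) then gives $\psi_k''(\lambda-r)=e_kr^{-2}$. This is (d).

*Step 7: the case $T_1<\infty$.* The lower boundary $f$ has a corner at $T_1$, with slopes $b_1$ and $b_2$, and $g(T_1)>0$. For $s/\theta\in(b_1,b_2)$ the weight $e^{sX-\theta Y}$ is integrable. It gives $X$ a log-concave density proportional to
$$p(x)\,e^{sx-\theta f(x)}\,\Lambda(\theta g(x)).$$
Replace $(s,\theta)$ by $(Rs,R\theta)$ and put $x=T_1+z/R$. Since $g$ is Lipschitz and $(\log\Lambda)'(t)\to0$, the last factor divided by its value at $z=0$ tends to one. The corner computation of Step 2 applies, and (3) gives $m=2$.

By (9), every conditional law of $\xi_1$ is an increasing affine image of $\mathrm{Beta}(\alpha_1,\alpha_2)$. If $T_1<x<T_2$, this says
$$e^{-\lambda u}p_2(x-u)\propto(T_1-u)^{\alpha_2-1},\qquad 0<u<T_1 .$$
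Letting $u\uparrow T_1$ gives $\alpha_2=1$, and then $p_2(u)\propto e^{-\lambda u}$ on all of $(0,T_2)$. Thus, whether or not $T_1=T_2$, formula (9) for $p_2$ holds on its whole support.

If $T_2<\infty$, take $T_2<x<T_1+T_2$. The conditional density of $\xi_1$ then has positive finite limits at both ends of its support, so $\alpha_1=\alpha_2=1$. This is (e). □

### A.5 PROOF OF THEOREM 3

We use the Phragmén–Lindelöf and Hadamard theorems (Levin, 1996) and the two-constants theorem (Ransford, 1995).

*Step 1: the fit is analytic.* By Fourier inversion, the density $k$ of $\epsilon$ extends to an entire function bounded on every horizontal strip. For bounded measurable $u$, the function
$$z\mapsto E\big[S^{-1}k((z-W)/S)\,u(Y)\big]$$
is therefore entire, and bounded on each strip by a constant times $\|u\|_\infty$. For real $z=x$ it equals $p(x)\int u\,d\nu_x$, and $p>0$.

It follows that $\nu_x$ is continuous in total variation. Its largest atom has the same mass, less than one, on a dense set of $x$, so every $\nu_x$ is non-degenerate. We take the continuous versions of $f$ and $g$.

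Fix $x_0$ and normalize $f(x_0)=0$, $g(x_0)=1$. For $u_c(y)=e^{-(y-c)^2}$, the map $(a,b)\mapsto Eu_c(a+b\eta)$ is holomorphic near $(0,1)$. We claim that its gradients at $(0,1)$ span $\mathbb R^2$ as $c$ varies.

Otherwise there is $(\alpha,\beta)\ne0$ with $E[(\alpha+\beta\eta)u_c'(\eta)]=0$ for all $c$. The tempered measure $(\alpha+\beta y)\nu_{x_0}(dy)$ then has a constant Gaussian convolution, so it is a multiple of Lebesgue measure. Since $\nu_{x_0}$ is finite, the multiple is zero. This makes $\nu_{x_0}$ degenerate, a contradiction.

Choose two values of $c$ with independent gradients. The inverse function theorem writes $(f,g)$ near $x_0$ as an analytic function of the two integrals $\int u_c\,d\nu_x$. So $f$ and $g$ are real analytic.

Let $\phi$ be the characteristic function of $\eta$, and let $H(z,t)$ be the entire function obtained from $u(y)=e^{ity}$. It is bounded on compact sets of $z$, uniformly in real $t$, and
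$$H(x,t)=p(x)\,e^{itf(x)}\,\phi(tg(x)). \tag{10}$$

*Step 2: a fit that is not one-channel forces exponential decay.* For such a fit, neither $g$ nor $f'/g'$ is constant. Near a point where $g'\ne0$, use $\gamma=g(x)$ as the variable and put $F(\gamma)=f(x(\gamma))$. This function is holomorphic on a small disc $\Delta$ centred on the positive axis, and $F'$ is not constant. By (10),
$$\phi(t\gamma)=e^{-itF(\gamma)}\,H(x(\gamma),t)/p(x(\gamma))$$
for real $\gamma\in\Delta$. The right side extends $\phi$ holomorphically to each disc $t\Delta$, $t>0$. These extensions agree, since each overlap is connected and meets the real axis. So $\phi$ is holomorphic in a sector around the positive axis, with
$$|\phi(t\gamma)|\le C\exp\big(t\operatorname{Im}F(\gamma)\big),\qquad\gamma\in\Delta,\ t>0 .$$

Choose real $\gamma_1,\gamma_2\in\Delta$ and a number $a$ with $F'(\gamma_1)<a<F'(\gamma_2)$. Taking $\gamma=\gamma_je^{i\vartheta}$, we find that $\phi_a(\tau)=e^{ia\tau}\phi(\tau)$ satisfies
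$$|\phi_a(re^{i\vartheta})|\le C\exp\Big(r\big[(F'(\gamma_j)-a)\sin\vartheta+O(\vartheta^2)\big]\Big),\qquad j=1,2 .$$
Fix a small $\vartheta>0$. Use $j=1$ on the ray of angle $\vartheta$ and $j=2$ on the ray of angle $-\vartheta$. For some $c>0$, the function $e^{c\tau}\phi_a(\tau)$ is bounded on both rays and of exponential type between them. By Phragmén–Lindelöf it is bounded in the sector, so
$$|\phi(t)|\le Ce^{-ct},\qquad t>0. \tag{11}$$

*Step 3: a varying scale forbids exponential decay.* Since $g$ is not constant, there are a point $x_1$, a compact interval $I$ of positive length, and $\lambda>1$ with $g\ge\lambda g(x_1)$ on $I$. Put $\bar\phi(t)=\sup_{\tau\ge t}|\phi(\tau)|$. By (10), $|H(\cdot,t)|\le C\bar\phi(\lambda g(x_1)t)$ on $I$.

Let $\omega$ be the harmonic measure of $I$, seen from $x_1$, in $\{|z|<R\}\setminus I$. It tends to one as $R\to\infty$, so fix $R$ with $\lambda\omega>1$. The two-constants theorem gives
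$$|H(x_1,t)|\le\Big(\sup_I|H(\cdot,t)|\Big)^{\omega}\Big(\sup_{|z|=R}|H(z,t)|\Big)^{1-\omega}.$$
Hence $\bar\phi(t)\le C\bar\phi(\lambda t)^\omega$ for all $t>0$. Iterating from a point $t_0>0$ with $\bar\phi(t_0)>0$ yields
$$-\log\bar\phi(\lambda^nt_0)=O(\omega^{-n})=o(\lambda^n).$$
This contradicts (11) and proves (a).

*Step 4: Gaussian noise.* Take $\epsilon$ standard normal. Then
$$|H(x+iy,t)|\le e^{y^2/(2\sigma^2)}\,p(x), \tag{12}$$
so $p$ and $H(\cdot,t)$ have order at most two.

Suppose first that $g=1$. For small $t\ne0$ we have $\phi(t)\ne0$, and (10) gives $itf'=H'/H-p'/p$. So $f'$ is meromorphic with at most simple poles. A residue $\rho$ satisfies $it\rho\in\mathbb Z$ for all small $t$, and is therefore zero. Thus $f$ is entire. The entire quotient $e^{itf}=H/(\phi(t)p)$ has order at most two, so $f(x)=ax^2+bx+c$ by Hadamard's theorem.

If $a\ne0$, choose a small $t$ with $\kappa=-2at>0$. Then (10) and (12) give $|p(x+i)|\le Ce^{-\kappa x}p(x)$. Put $M(s)=\int p(x)e^{sx-x^2}dx$. Moving the contour to $\mathbb R+i$ gives $M(s)\le CM(s-\kappa)$, so $M(n\kappa)\le C^nM(0)$. But $p>0$ everywhere, so $M$ grows faster than every exponential. Hence $a=0$.

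In the remaining case, $Y=y_0+g(X)\zeta$. Conditioning on the event $\{Y\ne y_0\}=\{\zeta\ne0\}$ preserves both the private noise and the independence of $\zeta$ and $X$. The preceding argument, applied to
$$\log|Y-y_0|=\log g(X)+\log|\zeta|,$$
shows that $\log g$ is affine. □

### A.6 PROOFS OF THE COROLLARIES

*Proof of Corollary 4.* Suppose some regressor is not an ancestor of $x_i$, and let $x_j$ be the last such regressor in a topological order. It has no descendant among $x_i$ and the other regressors. Hence $\epsilon_j$ is independent of these variables and of $\mathrm{PA}_j$, jointly. Conditionally on almost every value of the other regressors, $\epsilon_j$ is a private noise of $x_j$ relative to $x_i$, and the fit remains independent. Theorem 3 gives (a) and (b).

For (c), it remains to exclude $x_i-y_0=e^{bx_j}\zeta$ with $b\ne0$. Let $\chi$ and $\phi_\zeta$ be the characteristic functions of $x_i-y_0$ and $\zeta$, and let $p$ be the density of $x_j$. Then
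$$\chi(e^w)=|b|^{-1}\int\phi_\zeta(e^r)\,p\big((r-w)/b\big)\,dr .$$
By (12), this is entire in $w$ and bounded on horizontal strips. So $\chi$ extends from $(0,\infty)$ holomorphically to $\{\operatorname{Re}t\ge0,\ t\ne0\}$, with some bound $M$.

The Gaussian noise of $x_i$ gives $|\chi(t)|\le e^{-ct^2}$ for $t>0$. For each $n$, Phragmén–Lindelöf in the two quadrants shows that $e^{nt}\chi(t)$ is bounded. Applying it again in the half-plane shows that the bound is $M$. Letting $n\to\infty$ gives $\chi=0$ on $(0,\infty)$, which contradicts $\chi(0+)=1$. □

*Proof of Corollary 5.* Suppose two models give the same law and $\sigma<\tilde\sigma$. Dividing characteristic functions shows that $(X^*,Y)$ has the law of $(\tilde X^*+\sqrt{\tilde\sigma^2-\sigma^2}\,Z,\tilde Y)$. By Theorem 3(b), the fit $(f,g)$ is flat, which is excluded. So $\sigma=\tilde\sigma$, and the same division recovers the law of $(X^*,Y)$. □

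### A.7 PROOF OF PROPOSITION 1

Both parts invert a hyperbolic secant convolution by imaginary shifts, a classical device (Hirschman and Widder, 1955).

(a) Let $q$ be the common density of $X$ and $\eta$. The joint density is
$$P(x,y)=q(x)q(r)/g(x),\qquad r=(y-f(x))/g(x).$$
On a sufficiently thin complex tube around $\mathbb R^2$ we have $|\operatorname{Im}r|\le(1+|\operatorname{Re}r|)/4$. There $q'(r)/q(r)$ and $rq'(r)/q(r)$ are bounded, so $\log P$ is holomorphic with bounded gradient. For small $w$, each of the four values $P(x\pm iw,y\pm iw)$ therefore has positive real part and modulus at most $2P(x,y)$.

Their average $Q$ is real, positive and integrable. Shifting contours gives
$$\widehat Q(s,t)=\cosh(ws)\cosh(wt)\,\widehat P(s,t).$$
So $Q$ is a probability density, and $P$ is $Q$ with independent hyperbolic secant noises added to the two coordinates. A vector with law $Q$ can be written as $(u_1,h(u_1,u_2))$, with $u_2$ uniform and $h$ the conditional quantile function.

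The product $\cosh s=\prod_{k\ge1}\big(1+4s^2/((2k-1)^2\pi^2)\big)$ shows that a hyperbolic secant variable has an independent Laplace summand, and hence an exponential one. Moving the remainder into $Q$ gives the other two noise families.

(b) Let $q$ be the convolution of the standard Cauchy and Gaussian densities, and let $P(x,y)=q(x)q(y-\sin x)$. We have
$$|q(a+ib)|\le e^{b^2/2}q(a),\qquad q(a+d)\le2(1+d^2)q(a).$$
With Cauchy's estimate, these bounds give a continuous function $\Theta\ge0$, with $\Theta(0)=0$, such that
$$|P(x+ib,y)-P(x,y)|\le\Theta(b)P(x,y).$$

Let the $B_j$ be independent, with $B_j$ the average of $n_j$ independent random signs. Each is bounded by one and tends to zero in probability as $n_j\to\infty$. We can therefore choose $n_j\ge2^j$ successively so that $E\Theta(B_1+\dots+B_j)<1/2$ for all $j$. The series $B=\sum_jB_j$ converges almost surely, and $E\Theta(B)\le1/2$ by Fatou's lemma.

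The function $Q(x,y)=E\,P(x+iB,y)$ is real by symmetry and lies between $P/2$ and $3P/2$. Shifting contours gives
$$\widehat P(s,t)=\widehat Q(s,t)\prod_j\cosh(s/n_j)^{-n_j}.$$
The product is the characteristic function of a convergent sum of hyperbolic secant variables, which has a positive density. Each factor is at most one and is $O(e^{-|s|})$, so this noise is entire. Thus $P$ is obtained from the probability density $Q$ by adding a private entire noise to the first coordinate. □
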